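\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\sM}{{\mathcal M}}
\newcommand{\sL}{{\mathcal L}}
\newcommand{\bY}{{\mathbf Y}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\pf}{\medskip\noindent{\sc Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{When is more noise always worse?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A random vector $X$ is observed with an independent copy of $\lambda Y$ added to each coordinate. We determine the laws of $Y$ for which the prediction error is nondecreasing in $\lambda$, whatever the law and the dimension of $X$. They are those for which a kernel built from the characteristic function increases under dilation in the positive definite order. The class contains the self-decomposable laws, but it also has members which are not infinitely divisible and members which are not unimodal. Its only light-tailed members are normal. The marginals of a L\'evy process belong to it from a critical time onwards, and this time is zero exactly in the self-decomposable case. No fixed dimension is enough to test membership.
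\end{abstract}
{\bf Keywords}: Prediction error, self-decomposable law, positive definite kernel, less noisy channel.\\\\
{\bf MSC 2020 Subject Codes}: Primary: 60E10, 62B15. Secondary: 60E07, 94A15.

\section{Introduction.}
Let a square-integrable signal $X$ be observed as $X+\lambda Y$, where the noise $Y$ is independent of $X$ and $\lambda>0$ is its level. One expects prediction of $X$ to deteriorate as $\lambda$ grows. Ernst, Kagan and Rogers \cite{EKR} point out that this can fail: for two fair coin tosses, $X+2Y$ reveals $X$ while $X+Y$ does not. They prove that it never fails if $Y$ is in the class $\sL$ of {\em self-decomposable} laws, that is, if for each $0<c<1$ we can write $Y$ in law as $cY$ plus an independent random variable.

Their argument applies equally to a signal of any length. So let $\bY=(Y_1,\ldots,Y_n)$ consist of independent copies of $Y$, let $X$ be a square-integrable vector in $\R^n$ independent of $\bY$, and put
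\begin{equation}
e_X(\lambda)=E\bigl|\,X-E[X\,|\,X+\lambda\bY]\,\bigr|^2 .
\label{err}
\end{equation}
No moments or density are required of $Y$. We write $Y\in\sM_n$ if $e_X$ is nondecreasing on $(0,\infty)$ for every such $X$, and we set $\sM=\bigcap_n\sM_n$. Since a signal can be padded with zeros,
\[
\sM_1\supseteq\sM_2\supseteq\cdots\supseteq\sM\supseteq\sL .
\]
Thus $\sM$ consists of the noises of which more is always worse. Four questions arise:
\begin{description}
\item[Question 1:] Can membership of $\sM$ be decided from the law of $Y$, with no reference to signals?
\item[Question 2:] Are there families of laws in which the members of $\sM$ can be listed?
\item[Question 3:] Is $\sM=\sM_n$ for some $n$?
\item[Question 4:] Is $\sM=\sL$?
\end{description}
The answer to Question 1 is `Yes'. Section \ref{S1} gives a necessary and sufficient condition on the characteristic function, and this is our main result. Question 2 also has the answer `Yes': in Section \ref{S2} we show that a light-tailed member of $\sM$ must be normal, and we prove a converse to the theorem of \cite{EKR} for L\'evy processes. The answer to Question 3 is `No', as we see in Section \ref{S3}. So is the answer to Question 4. Self-decomposable laws are infinitely divisible, and they are unimodal \cite{Yam}; the examples of Section \ref{S4} show that members of $\sM$ need have neither property. We do not characterize the individual classes $\sM_n$.

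We close with a few words on related work. Huang \cite{Huang} shows that the {\em worst} error over all noises of bounded variance increases with the bound; here the shape of the noise is fixed. The comparison of rescaled location experiments goes back at least to Stone \cite{Stone}. If all loss functions are allowed, monotonicity in $\lambda$ is equivalent to self-decomposability, while for monotone scalar decision problems log-concavity is enough; see Lehmann \cite{Lehmann}. Condition (b) of Theorem \ref{thm1} below is the $\chi^2$ form, due to Makur and Polyanskiy \cite{MP}, of the `less noisy' order of K\"orner and Marton \cite{KM}. That this order passes to product channels is known, and for finite alphabets \cite{MP} expresses it by a matrix inequality, of which our condition (c) is a relative. Our proof of necessity uses superposition coding \cite{Cover} and soft covering \cite{Wyner}. The jumps in prediction error which such codes produce were studied for Gaussian noise in \cite{MGS}. The point here is that these jumps make the single loss in \eqref{err} strong enough to force the whole less noisy order.

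\section{Characterizing the class $\sM$.}\label{S1}
Let $\varphi$ be the characteristic function of $Y$. We call a kernel $H$ {\em positive definite} if $\sum_{j,k}b_j\bar b_kH(\xi_j,\xi_k)\ge0$ for all finite choices of points $\xi_j$ and complex numbers $b_j$. Sums, pointwise limits and (by Schur's theorem) products of such kernels are positive definite. If $\varphi$ has no real zero, we define the positive definite kernels
\[
K(\xi,\eta)=\frac{\varphi(\xi-\eta)}{\varphi(\xi)\,\varphi(-\eta)},\qquad K_\lambda(\xi,\eta)=K(\lambda\xi,\lambda\eta).
\]

To see where they come from, fix $0<\lambda<\mu$, and suppose that at level $\mu$ we predict with a trigonometric polynomial $u(s)=\sum_ja_je^{i\xi_j\cdot s}$ on $\R^n$. Writing $\Phi$ for the characteristic function of $\bY$, we may imitate $u$ at level $\lambda$ by
\[
\tilde u(s)=\sum_ja_j\frac{\Phi(\mu\xi_j)}{\Phi(\lambda\xi_j)}\,e^{i\xi_j\cdot s}.
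\]
The two predictors have the same mean whatever the signal:
\begin{equation}
E\tilde u(x+\lambda\bY)=Eu(x+\mu\bY)\qquad\forall x .
\label{mean}
\end{equation}
With $b_j=a_j\Phi(\mu\xi_j)e^{i\xi_j\cdot x}$, their second moments differ by
\begin{equation}
G(x)\equiv E|u(x+\mu\bY)|^2-E|\tilde u(x+\lambda\bY)|^2
=\sum_{j,k}b_j\bar b_k\bigl(K_\mu^{\otimes n}-K_\lambda^{\otimes n}\bigr)(\xi_j,\xi_k),
\label{G}
\end{equation}
where $K^{\otimes n}$ is the product of $K$ over the coordinates. So the imitation is at least as good as the original if $K_\mu-K_\lambda$ is positive definite. It turns out that this is the only way in which more noise can always be worse.

\begin{theorem}\label{thm1}
For any real random variable $Y$ the following are equivalent.
\begin{itemize}
\item[(a)] $Y\in\sM$.
\item[(b)] For every pair $(W,X)$ of real random variables independent of $Y$, with $EW^2<\infty$, the function $\lambda\mapsto\var E[W|X+\lambda Y]$ is nonincreasing on $(0,\infty)$.
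\item[(c)] The function $\varphi$ has no real zero, and for each $0<c<1$ the kernel
\[
K(\xi,\eta)-K(c\xi,c\eta)
\]
is positive definite.
\end{itemize}
\end{theorem}

For comparison, Bochner's theorem applied to $\varphi(\xi)/\varphi(c\xi)$ shows that $Y\in\sL$ if and only if $\varphi$ has no real zero and each {\em quotient} $K(\xi,\eta)/K(c\xi,c\eta)$ is positive definite. To pass from $\sL$ to $\sM$ is to replace this quotient by a difference.

The proof needs long signals whose prediction error jumps at a prescribed level of information, so we construct these first. Let $(U,X)$ be independent of $Y$, with $X$ real and bounded and $U$ taking finitely many values. Put $S=X+\lambda Y$ and
\[
e(\lambda)=E(X-E[X|S])^2,\qquad e(\lambda|U)=E(X-E[X|S,U])^2,
\]
and let $I(\lambda)=I(U;S)$ be the mutual information, in natural units. Given $R>0$, let $\mathcal C=(U_{ji})$ be an array of independent copies of $U$ with $N=\lceil e^{nR}\rceil$ rows and $n$ columns. For fixed $\mathcal C$, we form a signal $X^{\mathcal C}$ in $\R^n$ by picking a row $J$ uniformly and then drawing the coordinates $X_i$ independently from the laws of $X$ given $U=U_{Ji}$. The construction does not involve $\lambda$.

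\begin{proposition}\label{code}
As $n\to\infty$, the mean over $\mathcal C$ of $n^{-1}e_{X^{\mathcal C}}(\lambda)$ tends to $e(\lambda|U)$ if $R<I(\lambda)$, and to $e(\lambda)$ if $R>I(\lambda)$.
\end{proposition}

\pf Let $\ell(u,s)=P(U=u|S=s)/P(U=u)$, and let $m(u,s)$ be a bounded version of $E[X|U=u,S=s]$. If $\bS=(S_1,\ldots,S_n)$ is the observation and $L_j=\prod_i\ell(U_{ji},S_i)$, then Bayes' rule gives the best predictor of $X_1$ as
\[
\hat X_1=\frac{\sum_jL_j\,m(U_{j1},S_1)}{\sum_jL_j}.
\]
By symmetry the mean in question is $E(X_1-\hat X_1)^2$, and we may compute it conditionally on $J=1$. The triples $(U_{1i},X_i,S_i)$ are then independent copies of $(U,X,S)$, and the other rows are independent of them. By the law of large numbers, $n^{-1}\log L_1\to I(\lambda)$ in probability. For $j\ge2$ and bounded $F$, the definition of $\ell$ gives
\begin{equation}
E\bigl[L_jF(\hbox{row }j,\bS)\,\big|\,\bS\bigr]=E\bigl[F(\hbox{row }1,\bS)\,\big|\,\bS\bigr].
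\label{tilt}
\end{equation}

If $R<I(\lambda)$, then $\sum_{j\ge2}L_j$ has mean at most $e^{nR}$, so its ratio to $L_1$ tends to zero in probability. Hence so does $\hat X_1-m(U_{11},S_1)$.

If $R>I(\lambda)$, then $L_1/N\to0$ in probability. Choose $R'$ between $I(\lambda)$ and $R$, and let $\chi$ be either $m$ or the constant $1$. Given $\bS$, the terms $L_j\chi(U_{j1},S_1)$ with $j\ge2$ are independent, with mean $E[\chi(U_{11},S_1)|S_1]$. Replacing by zero those with $L_j>e^{nR'}$ changes their average by at most $\|\chi\|_\infty P(L_1>e^{nR'})=o(1)$ in mean absolute value, by \eqref{tilt}. After this change the average has conditional variance at most $\|\chi\|_\infty^2e^{nR'}/(N-1)=o(1)$. Therefore $\hat X_1-E[X_1|S_1]\to0$ in probability.

In both cases the result follows by bounded convergence. \epf

One further fact will be used twice. Write $T_\lambda h(s)=Eh(s-\lambda Y)$. If $X$ is real with density $f$, and $w$ is bounded, then
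\begin{equation}
E\bigl|E[w(X)|X+\lambda Y]\bigr|^2=\int\frac{|T_\lambda(wf)|^2}{T_\lambda f}\,ds,
\label{dens}
\end{equation}
where $0/0=0$. The map $(p,q)\mapsto|q|^2/p$ is Lipschitz on each cone $\{|q|\le Cp\}$, so for fixed $w$ the integral depends in a Lipschitz way on the pair $(T_\lambda f,T_\lambda(wf))$ in $L^1$. In particular it is continuous in $\lambda$, because translation is continuous in $L^1$.

\medskip\noindent{\sc Proof of Theorem \ref{thm1}.} Consider the following special case of (b):
\begin{itemize}
\item[(b$'$)] $\var E[w(X)|X+\lambda Y]$ is nonincreasing in $\lambda$ whenever $X$ is bounded and has a density, and $w$ is a bounded real Borel function.
\end{itemize}
We show that (c) implies (a) and (b), that (a) implies (b$'$), and that (b$'$) implies (c).

\medskip\noindent{\em Step 1: (c) implies (a) and (b).} Let $\lambda<\mu$. By (c), $K_\mu-K_\lambda$ is positive definite, and hence so is
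\[
K_\mu^{\otimes n}-K_\lambda^{\otimes n}=\sum_{i=1}^nK_\mu^{\otimes(i-1)}\otimes(K_\mu-K_\lambda)\otimes K_\lambda^{\otimes(n-i)} .
\]
Take $(W,X)$ in $\R\times\R^n$, independent of $\bY$, with $EW^2<\infty$. Conditioning on $(W,X)$ and using \eqref{mean} and \eqref{G}, we get
\[
E|W-\tilde u(X+\lambda\bY)|^2\le E|W-u(X+\mu\bY)|^2 .
\]
Trigonometric polynomials are dense in $L^2$ of any probability measure on $\R^n$, so the infimum of the right side over $u$ is the error of the best predictor of $W$ at level $\mu$. Taking $n=1$ gives (b). Letting $W$ run through the coordinates of $X$ and summing gives (a).

\medskip\noindent{\em Step 2: (a) implies (b$'$).} Suppose that (a) holds and (b$'$) fails. Writing $S_\lambda=X+\lambda Y$, we then have $X$, $w$ and $\lambda_1<\lambda_2$ with
\begin{equation}
\var E[w(X)|S_{\lambda_1}]<\var E[w(X)|S_{\lambda_2}],
\label{fail}
\end{equation}
and we may assume $Ew(X)=0$. By \eqref{fail}, $X$ is not a function of $S_{\lambda_1}$, so $e(\lambda_1)>0$. As $Y\in\sM_1$, we have $e(\lambda)\ge e(\lambda_1)$ for all $\lambda\ge\lambda_1$.

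For small $\tau,\delta>0$, let $U'$ and $U''$ take the values $\pm1$ and be conditionally independent given $(X,Y)$, with conditional means $\tau w(X)$ and $\delta X$. Put $U=(U',U'')$. Since $U'$ is a fair sign,
\[
I(U';S_\lambda)=E\,\Theta\bigl(\tau E[w(X)|S_\lambda]\bigr),
\]
where $\Theta(r)=\frac12\{(1+r)\log(1+r)+(1-r)\log(1-r)\}=\frac12r^2+O(r^4)$. So by \eqref{fail} we can fix $\tau$ such that $I(U';S_{\lambda_1})<I(U';S_{\lambda_2})$. Next, the chain rule and the data processing inequality give
\[
0\le I(U;S_\lambda)-I(U';S_\lambda)\le I(U'';X|U')\le E\,\Theta(\delta X),
\]
so we can fix $\delta$ such that $I(\lambda_1)<I(\lambda_2)$.

The purpose of $U''$ is to make $U$ useful for predicting $X$. Indeed, by the Cauchy--Schwarz inequality,
\begin{align}
e(\lambda)-e(\lambda|U)&=E\bigl(E[X|S_\lambda,U]-E[X|S_\lambda]\bigr)^2\nonumber\\
&\ge\bigl\{E\bigl[U''(X-E[X|S_\lambda])\bigr]\bigr\}^2=\delta^2e(\lambda)^2\ge\delta^2e(\lambda_1)^2
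\label{gain}
\end{align}
for $\lambda\ge\lambda_1$. The function $e$ is continuous by \eqref{dens}. We may therefore cut $[\lambda_1,\lambda_2]$ into finitely many intervals, on each of which $e$ varies by less than $\delta^2e(\lambda_1)^2$. At least one of them, say $[\lambda,\mu]$, has $I(\lambda)<I(\mu)$, and by \eqref{gain} it also has
\[
e(\mu|U)<e(\lambda).
\]
Now choose $R$ strictly between $I(\lambda)$ and $I(\mu)$. By Proposition \ref{code}, the mean over $\mathcal C$ of $n^{-1}\{e_{X^{\mathcal C}}(\mu)-e_{X^{\mathcal C}}(\lambda)\}$ tends to $e(\mu|U)-e(\lambda)<0$. So for large $n$ some array $\mathcal C$ gives a signal which is better predicted at level $\mu$ than at level $\lambda$. This contradicts (a).

\medskip\noindent{\em Step 3: (b$'$) implies (c).} Let $f>0$ and $h$ be trigonometric polynomials on $\R$ with a common period, and let $\langle\cdot\rangle$ denote the average over a period. We claim that for $\lambda<\mu$
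\begin{equation}
\Bigl\langle\frac{|T_\mu h|^2}{T_\mu f}\Bigr\rangle\le\Bigl\langle\frac{|T_\lambda h|^2}{T_\lambda f}\Bigr\rangle .
\label{per}
\end{equation}
To see this, let $B=[-r,r]$, and apply (b$'$) and \eqref{dens} with density proportional to $f1_B$ and with $w$ equal to the real and then the imaginary part of $h/f$. We have
\[
\|T_\lambda(h1_B)-1_BT_\lambda h\|_1\le2\|h\|_\infty E\min(\lambda|Y|,2r)=o(r),
\]
and likewise for $f$ and for $\mu$. So \eqref{per} follows from the Lipschitz property on dividing by $2r$ and letting $r\to\infty$.

Suppose that $\varphi$ has a real zero, and let $2\omega$ be the smallest positive one. In \eqref{per} take $\lambda<\mu=1$, a complex number $z$, and
\[
f(x)=1+\tfrac12\cos\omega x,\qquad h(x)=\frac{e^{i\omega x}}{\varphi(-\lambda\omega)}+\frac{z\,e^{2i\omega x}}{\varphi(-2\lambda\omega)} .
\]
Then $|T_\lambda h(s)|=|1+ze^{i\omega s}|$, while $|T_1h(s)|=|\varphi(\omega)/\varphi(\lambda\omega)|$. Letting $\lambda\uparrow1$, we find that
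\[
\langle1/p\rangle\le\bigl\langle|1+ze^{i\omega s}|^2/p\bigr\rangle,\qquad\hbox{where }p(s)=T_1f(s)=1+\tfrac12\re\bigl(\varphi(-\omega)e^{i\omega s}\bigr).
\]
As $z$ is arbitrary, $\langle e^{i\omega s}/p\rangle=0$. Hence $\langle(p-1)/p\rangle=0$, that is, $\langle1/p\rangle=1=1/\langle p\rangle$. This contradicts Jensen's inequality, because $p$ is not constant. So $\varphi$ has no real zero.

Finally, let $u$ be a trigonometric polynomial on $\R$ with rational frequencies, define $\tilde u$ and $G$ as before, and let $f>0$ be any trigonometric polynomial having a fixed period of $u$. Since $\varphi$ has no zero, there is a trigonometric polynomial $h$ with $T_\lambda h=\tilde u\,T_\lambda f$. The right side of \eqref{per} is then $A\equiv\langle|\tilde u|^2T_\lambda f\rangle$. Moreover, by \eqref{mean},
\[
\langle\bar u\,T_\mu h\rangle=\bigl\langle h(x)\,\overline{Eu(x+\mu Y)}\bigr\rangle=\langle\bar{\tilde u}\,T_\lambda h\rangle=A .
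\]
Using $|q|^2/p\ge2\re(\bar uq)-|u|^2p$ on the left side of \eqref{per}, we obtain $2A-\langle|u|^2T_\mu f\rangle\le A$, which says that $\langle fG\rangle\ge0$. Taking for $f$ a Fej\'er kernel plus a small constant, and passing to the limit, gives $G(0)\ge0$. The $b_j$ in \eqref{G} are arbitrary, so $K_\mu-K_\lambda$ is positive definite on the rationals, and by continuity on $\R$. This is (c). \epf

The diagonal of (c) already says that $|\varphi|$ is nonincreasing on $[0,\infty)$, which rules out every nonconstant lattice noise. The next section draws less immediate conclusions.

\section{Cases with an explicit answer.}\label{S2}
We begin with light tails. We shall use Ostrovskii's extension of the theorem of Marcinkiewicz \cite{Ost} (see \cite{EF} for a short proof): {\em an entire characteristic function which has no zeros, and which satisfies $\log^+\log^+\max_{|\zeta|\le r}|\varphi(\zeta)|=o(r)$, is that of a normal law.} Constants count as normal.

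\begin{theorem}\label{thm2}
If $Y\in\sM$ has all exponential moments, then $\varphi$ has no complex zero. Consequently, if
\begin{equation}
\frac{-\log P(|Y|>y)}{y\log y}\to\infty\qquad(y\to\infty),
\label{light}
\end{equation}
then $Y\in\sM$ if and only if $Y$ is normal.
\end{theorem}

\pf Clearing denominators in (c) shows that
\[
H(\xi,\eta)=\varphi(\xi-\eta)\varphi(c\xi)\varphi(-c\eta)-\varphi(c\xi-c\eta)\varphi(\xi)\varphi(-\eta)
\]
is positive definite on $\R$. It is also an entire function $\sum h_{jk}\xi^j\eta^k$. Derivatives are limits of finite differences, so the matrix $(h_{jk})$ is positive definite, and therefore $H(\zeta,\bar\zeta)\ge0$ for every complex $\zeta$. That is,
\[
\varphi(c\zeta-c\bar\zeta)\,|\varphi(\zeta)|^2\le\varphi(\zeta-\bar\zeta)\,|\varphi(c\zeta)|^2 .
\]
Now $\varphi$ is positive on the imaginary axis. So if $\varphi(\zeta_0)=0$, then $\varphi(\zeta_0/c)=0$ for all $0<c<1$, which is impossible because the zeros are isolated.

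Under \eqref{light}, for any $A>0$ and all large $r$ we have $P(|Y|>y)\le e^{-2ry}$ when $y\ge y_0\equiv e^{2r/A}$. Hence $Ee^{r|Y|}\le e^{ry_0}+1$. As $A$ is arbitrary, Ostrovskii's growth condition holds, and a member of $\sM$ must be normal. Conversely, normal laws are in $\sL$. \epf

Condition \eqref{light} cannot be relaxed to allow a large finite limit. The law with L\'evy measure $dz/z$ on $(0,1/A)$ and no Gaussian part is self-decomposable, and for it the ratio in \eqref{light} tends to $A$ \cite[Theorem 26.1]{Sato}.

We turn to infinitely divisible noise. Here we obtain a converse to the theorem of \cite{EKR}, for which scalar signals suffice.

\begin{theorem}\label{thm3}
For each real L\'evy process $(Z_t)$ there is a $t_*\in[0,\infty]$ such that, for $t>0$, we have $Z_t\in\sM$ if and only if $t\ge t_*$. The following are equivalent:
\begin{itemize}
\item[(i)] $Z_1\in\sL$;
\item[(ii)] $t_*=0$;
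\item[(iii)] $Z_t\in\sM_1$ for a sequence of positive times $t$ tending to zero.
\end{itemize}
\end{theorem}

\pf If $K$ is the kernel of $Z_1$, then that of $Z_t$ is $K^t$, the power being defined by the continuous logarithm. By (c), the set of $t>0$ with $Z_t\in\sM$ is closed in $(0,\infty)$. Suppose that it contains $t$, and let $s>t$. By (c) and polarization, the continuous function $\theta\mapsto K^t_\theta(\xi,\eta)$ is locally of bounded variation. It does not vanish, so the chain rule gives
\[
K_\mu^s-K_\lambda^s=\frac st\int_\lambda^\mu K_\theta^{s-t}\,d_\theta K_\theta^t\qquad(0<\lambda<\mu).
\]
Each Riemann--Stieltjes sum is a sum of products of positive definite kernels. Hence $Z_s\in\sM$, and $t_*$ exists.

If $Z_1\in\sL$, then every $Z_t$ is in $\sL$ \cite[Section 15]{Sato}, so (i) implies (ii). Clearly (ii) implies (iii).

Assume (iii). Fix $0<c<1$, and let $\Pi$ and $\Pi_c$ be the L\'evy measures of $Z$ and $cZ$. Take a compact set $A\not\ni0$ with $\kappa\equiv\Pi_c(A)>0$, and put $\pi=\Pi_c(\cdot\cap A)/\kappa$. For $0<\varepsilon<1$, let the signal $X$ have law $(1-\varepsilon)\delta_0+\varepsilon\pi$. We estimate its prediction error under the noise $Z_t$ at the levels $c$ and $1$.

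Let $Z'$ be the sum of the jumps of $cZ$ which fall in $A$ up to time $t$. Revealing the independent remainder $cZ_t-Z'$ can only help the predictor, who then sees $X+Z'$. The event that $X=0$ and there is exactly one such jump has probability $\alpha=(1-\varepsilon)t\kappa e^{-t\kappa}$. The event that $X\ne0$ and there is no such jump has probability $\beta=\varepsilon e^{-t\kappa}$. On either event $X+Z'$ has law $\pi$; on the first $X=0$, and on the second $X=X+Z'$. Therefore
\[
e_X(c)\ge\frac{\alpha\beta}{\alpha+\beta}\int y^2\,d\pi=(1-\varepsilon)\,t\int_Ay^2\,d\Pi_c+o(t).
\]

At level $1$ we use the predictor $v(s)=s\chi(s)$, where $\chi$ is Lipschitz, takes values in $[0,1]$, equals $1$ on $A$, and has compact support in $\R\setminus\{0\}$. Since $v$ is bounded and Lipschitz, and $v(x)=x$ on $A$,
\[
e_X(1)\le Ev(Z_t)^2+C\varepsilon\,E\min(Z_t^2,1)
\]
with $C$ depending only on $\chi$. As $t\to0$ we have $t^{-1}Ev(Z_t)^2\to\int v^2d\Pi$ \cite[Corollary 8.9]{Sato}. Also $E\min(Z_t^2,1)=O(t)$, as one sees by removing the jumps of size greater than $1$.

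By (iii), $e_X(c)\le e_X(1)$ along a sequence of times. Divide by $t$, and let first $t\to0$, then $\varepsilon\to0$, and then $\chi\downarrow1_A$. The result is $\int_Ay^2d\Pi_c\le\int_Ay^2d\Pi$. Since $A$ is arbitrary, $\Pi_c\le\Pi$. The Gaussian variance of $cZ$ is at most that of $Z$, so the L\'evy--Khinchin formula shows that $Ee^{i\xi Z_1}/Ee^{ic\xi Z_1}$ is a characteristic function. This proves (i). \epf

For a Poisson process $t_*=\infty$. Section \ref{ss2} gives a process with $0<t_*\le1$.

\section{Would a fixed dimension do?}\label{S3}
Step 2 of the proof of Theorem \ref{thm1} used signals of unbounded length. The following result shows that this cannot be avoided.

\begin{proposition}\label{fin}
Suppose that $Y$ has density $e^{-\Lambda}$, where $\Lambda$ is twice continuously differentiable and $0<\alpha\le\Lambda''\le\beta<\infty$. If
\[
\varepsilon\equiv\frac{\beta-\alpha}{\beta+\alpha}\le n^{-1/4},
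\]
then $Y\in\sM_n$.
\end{proposition}

\pf Suppose first that $X$ takes finitely many values. Put $\bS=X+\lambda\bY$, $m_\lambda(s)=E[X|\bS=s]$ and $C=\cov(\bY|\bS)$. Differentiating Bayes' formula gives
\[
\frac{\partial m_{\lambda,i}}{\partial s_j}(\bS)=-\lambda^{-1}\cov\bigl(X_i,\Lambda'(Y_j)\,|\,\bS\bigr)=\cov\bigl(Y_i,\Lambda'(Y_j)\,|\,\bS\bigr).
\]
The first derivatives of $m_\lambda(s)$ in $\lambda$ and $s$ grow at most polynomially in $s$, locally uniformly in $\lambda$. So we may differentiate $e_X(\lambda)=E|X-m_\lambda(X+\lambda\bY)|^2$ under the expectation. The term containing $\partial_\lambda m_\lambda$ vanishes by orthogonality, and $X-m_\lambda(\bS)=-\lambda(\bY-E[\bY|\bS])$. Hence
\begin{equation}
e_X'(\lambda)=2\lambda\,E\sum_{i,j}C_{ij}\cov\bigl(Y_i,\Lambda'(Y_j)\,|\,\bS\bigr).
\label{der}
\end{equation}
Write $\Lambda'(y)=\frac12(\alpha+\beta)(y+r(y))$, so that $|r'|\le\varepsilon$ and $\sum_j\var(r(Y_j)|\bS)\le\varepsilon^2\tr C$. By the Cauchy--Schwarz inequality, the sum in \eqref{der} is at least
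\[
\tfrac12(\alpha+\beta)\Bigl\{\tr C^2-\varepsilon\,(\tr C^3\cdot\tr C)^{1/2}\Bigr\}.
\]
This is nonnegative, because $\tr C^3\le(\tr C^2)^{3/2}$ and $\tr C\le(n\tr C^2)^{1/2}$.

To pass to general $X$, note two facts. The square root of a prediction error is $1$-Lipschitz as a function of the predicted variable in $L^2$. Also, for a fixed predicted variable, the error is continuous under total variation convergence of its joint law with the observation; this is clear when the variable is bounded, and follows in general by truncation. Now let finite-valued $X^{(k)}$, independent of $\bY$, tend to $X$ in $L^2$. As $\bY$ has a density, $(X,X^{(k)}+\lambda\bY)$ tends to $(X,X+\lambda\bY)$ in total variation. Hence $e_{X^{(k)}}(\lambda)\to e_X(\lambda)$, and monotonicity is preserved. \epf

Thus the density proportional to $\exp(-\frac12y^2-\frac12n^{-1/4}\cos y)$ is in $\sM_n$. By Theorem \ref{thm2} it is not in $\sM$. So {\em $\sM_n\ne\sM$ for every $n$.}

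When $n=1$ the condition on $\varepsilon$ is automatic. Any log-concave density is an $L^1$ limit of densities of the kind in Proposition \ref{fin}: convolve with a narrow normal density, multiply by a wide one, and normalize. By the continuity just noted, all log-concave laws therefore lie in $\sM_1$, as one expects from \cite{Lehmann}. Yet Theorem \ref{thm2} excludes many of them from $\sM$. It excludes the uniform law, and among the densities proportional to $e^{-|y|^p}$ with $p\ge1$ it leaves only $p=1$ and $p=2$, both of which are in $\sL$. In particular, scaling up uniform noise never helps us to predict a single number, but it does help us to predict certain vectors.

\section{Examples.}\label{S4}
To produce members of $\sM$ outside $\sL$ we differentiate (c). Suppose that $\varphi$ is continuously differentiable with no real zero, and put
\[
\psi(\xi)=\xi\varphi'(\xi)/\varphi(\xi),\qquad\Gamma(\xi,\eta)=\psi(\xi-\eta)-\psi(\xi)-\psi(-\eta).
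\]
Then $\lambda\,\partial_\lambda K_\lambda(\xi,\eta)=(K\Gamma)(\lambda\xi,\lambda\eta)$. So by Theorem \ref{thm1}, $Y\in\sM$ if and only if
\begin{equation}
Q(u)\equiv\sum_{j,k}a_j\bar a_k\,\varphi(\xi_j-\xi_k)\,\Gamma(\xi_j,\xi_k)\ge0
\label{Q}
\end{equation}
for every $u(s)=\sum_ja_je^{i\xi_js}$. Each factor of $\varphi$ contributes additively to $\Gamma$. A term $A(\xi)\overline{B(\eta)}$ in $\Gamma$ contributes $E[u_A(Y)\overline{u_B(Y)}]$ to $Q(u)$, where $u_A(s)=\sum_ja_jA(\xi_j)e^{i\xi_js}$. Below, $\|\cdot\|$ is the $L^2$ norm of a random variable.

\subsection{A noise which is not infinitely divisible.}\label{ss1}
Let $Y$ be the sum of a standard normal variable, a variable with density $\frac12e^{-|y|}$, and a $B(1,\frac1{10})$ variable, all independent. Then
\[
\log\varphi(\xi)=-\tfrac12\xi^2-\log(1+\xi^2)+\sum_{k\ge1}c_k(e^{ik\xi}-1),\qquad c_k=\frac{(-1)^{k+1}}{k\,9^k}.
\]
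The function $-(\log\varphi)''$ is the Fourier transform of the finite signed measure
\[
\delta_0+|z|e^{-|z|}dz+\sum_{k\ge1}k^2c_k\delta_k,
\]
which has a negative atom at $2$. For an infinitely divisible law of finite variance this measure would be nonnegative, so $Y$ is not infinitely divisible.

Let $V$ have density $\frac12e^{-|y|}$ and be independent of $Y$. The three parts of $\Gamma$ are
\[
2\xi\eta,\qquad2E(e^{i\xi V}-1)(e^{-i\eta V}-1),
\]
and
\[
\sum_{k\ge1}kc_k\bigl\{i\xi e^{ik\xi}(e^{-ik\eta}-1)-i\eta e^{-ik\eta}(e^{ik\xi}-1)\bigr\}.
\]
Consequently
\begin{align*}
Q(u)={}&2\|u'(Y)\|^2+2\|u(Y+V)-u(Y)\|^2\\
&+2\sum_{k\ge1}kc_k\re E\Bigl[u'(Y+k)\,\overline{\bigl(u(Y+k)-u(Y)\bigr)}\Bigr].
\end{align*}
The density $g$ of $Y$ inherits from its second summand the bound $g(y-z)\le e^{|z|}g(y)$. Thus $\|u'(Y+z)\|\le e^{k/2}\|u'(Y)\|$ for $0\le z\le k$, and integrating over $z$ gives $\|u(Y+k)-u(Y)\|\le ke^{k/2}\|u'(Y)\|$. As $e/9<1/3$ and $\sum_kk3^{-k}=3/4$,
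\[
Q(u)\ge2\|u'(Y)\|^2\Bigl(1-\sum_{k\ge1}k(e/9)^k\Bigr)\ge\tfrac12\|u'(Y)\|^2 .
\]
So $Y\in\sM$. Raising the level of this noise never improves the prediction of any signal, although for some pairs of levels the louder noise is not the quieter one plus an independent term.

\subsection{A noise which is not unimodal.}\label{ss2}
Write $\gamma_\theta(\xi)=(1-i\theta\xi)^{-1}$, and take
\[
\varphi=\gamma_1^{\,a}\,\gamma_h^{-b},\qquad a=1.02,\quad b=0.04,\quad0<h\le\tfrac12 .
\]
Since $\gamma_1=h\gamma_h/(1-(1-h)\gamma_h)$, we have
\begin{equation}
\varphi=\sum_{k\ge0}p_k\,\gamma_h^{\,a-b+k},\qquad p_k=\binom{a+k-1}{k}h^a(1-h)^k .
\label{mix}
\end{equation}
So $\varphi$ is the characteristic function of a mixture $Y$ of gamma laws. The same expansion applies to every $\varphi^t$ with $t>0$, so $Y$ is infinitely divisible.

Because $a-b<1$, the density of $Y$ tends to infinity at $0+$. If $Y$ were unimodal, its distribution function would therefore be concave on $[0,\infty)$. But as $h\to0$ it converges to that of the gamma law with shape $a>1$, which is not concave there. Hence $Y$ is not unimodal when $h$ is small.

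Now let $V$ be a standard exponential variable independent of $Y$. In \eqref{mix} we have $p_{k-1}\le2p_k$, so the law of $Y+hV$ is at most twice the law of $Y$. Thus for any trigonometric polynomial $v$,
\begin{equation}
\|v(Y+hV)\|^2\le2\|v(Y)\|^2 .
\label{dom}
\end{equation}
For the factor $\gamma_\theta$, the function $\psi$ is $\psi_\theta=\gamma_\theta-1$, and putting $\Gamma$ over a common denominator gives
\[
\Gamma_\theta(\xi,\eta)=\psi_\theta(\xi)\,\overline{\psi_\theta(\eta)}\,\bigl(1+\gamma_\theta(\xi-\eta)\bigr).
\]
Writing $v_\theta=u_{\psi_\theta}$, we find that
\[
Q(u)=a\bigl\{\|v_1(Y)\|^2+\|v_1(Y+V)\|^2\bigr\}-b\bigl\{\|v_h(Y)\|^2+\|v_h(Y+hV)\|^2\bigr\}.
\]
Since $\psi_h=\psi_1\cdot(1-(1-h)\gamma_h)$, we have $v_h(s)=v_1(s)-(1-h)Ev_1(s+hV)$. By Jensen's inequality and \eqref{dom}, $\|v_h(Y)\|\le(1+\sqrt2)\|v_1(Y)\|$. Using \eqref{dom} once more,
\[
Q(u)\ge\bigl\{a-3(1+\sqrt2)^2b\bigr\}\|v_1(Y)\|^2\ge0 .
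\]
So $Y\in\sM$ for every $0<h\le\frac12$. For small $h$ it is not unimodal, and hence not self-decomposable \cite{Yam}. By Theorem \ref{thm3}, the L\'evy process with $Z_1\sim Y$ then has $0<t_*\le1$.

\begin{thebibliography}{99}
\bibitem{Cover} T.M. Cover. Broadcast channels. {\em IEEE Trans. Inform. Theory} 18 (1972), 2--14.
\bibitem{EF} A. Eremenko and A. Fryntov. Stability in the Marcinkiewicz theorem. arXiv:2106.14078 (2021).
\bibitem{EKR} P.A. Ernst, A.M. Kagan and L.C.G. Rogers. The least favorable noise. {\em Electron. Commun. Probab.} 27 (2022), 1--11.
\bibitem{Huang} D. Huang. The existence of the least favorable noise. arXiv:2303.09023 (2023).
\bibitem{KM} J. K\"orner and K. Marton. Comparison of two noisy channels. In {\em Topics in Information Theory}, North-Holland, 1977, 411--423.
\bibitem{Lehmann} E.L. Lehmann. Comparing location experiments. {\em Ann. Statist.} 16 (1988), 521--533.
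\bibitem{MP} A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. {\em IEEE Trans. Inform. Theory} 64 (2018), 5704--5725.
\bibitem{MGS} N. Merhav, D. Guo and S. Shamai. Statistical physics of signal estimation in Gaussian noise: theory and examples of phase transitions. {\em IEEE Trans. Inform. Theory} 56 (2010), 1400--1416.
\bibitem{Ost} I.V. Ostrovskii. On the application of a law established by Wiman and Valiron to the investigation of characteristic functions of probability laws. {\em Soviet Math. Dokl.} 3 (1962), 433--437.
\bibitem{Sato} K. Sato. {\em L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem{Stone} M. Stone. Non-equivalent comparisons of experiments and their use for experiments involving location parameters. {\em Ann. Math. Statist.} 32 (1961), 326--332.
\bibitem{Wyner} A.D. Wyner. The common information of two dependent random variables. {\em IEEE Trans. Inform. Theory} 21 (1975), 163--179.
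\bibitem{Yam} M. Yamazato. Unimodality of infinitely divisible distribution functions of class $L$. {\em Ann. Probab.} 6 (1978), 523--531.
\end{thebibliography}

\end{document}
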